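# Exact Computation in Clifford Networks

Claude

*Autonomous unpublished manuscript*

This paper asks which functions a feed-forward Clifford network with activation $x/(1+|x|)$ and linear output computes with no error at all. Two hidden layers compute any polynomial map on any compact set. Over every algebra $\mathcal R_{p,q}$ other than the reals, an analytic function on a connected open set is computed on compact subsets if and only if it is algebraic, totally real, and has a 2-group as its Galois group. These are the functions of Hilbert's constructions with ruler and gauge. Away from an algebraic hypersurface, the number of hidden layers that such a function needs is determined to within six.

## 1 Introduction

Pearson (2003) derived back-propagation for networks over a Clifford algebra and studied their power of approximation. His activation function, taken from the complex networks of Georgiou & Koutsougeras (1992), is

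$$f(z)=\frac{z}{1+|z|}.$$

Since $f$ is algebraic, each neuron carries out a small geometric construction. It is natural to ask which constructions a whole network can carry out exactly.

One might expect very few. The activation is bounded, it is linear on no open set, and no connection skips a layer, so even the identity map seems to be out of reach. However,

$$2z=3f\big(4f(z)\big)-5f\big(3f(2z)-4f(z)\big)\qquad\text{for }|z|\le 1. \tag{1}$$

We shall see that identities of this kind supply all of arithmetic, together with the length of a non-zero vector. For analytic functions they supply nothing else. Thus a complex network can bisect an angle exactly, but no Clifford network with this activation can trisect one, or compute $\sqrt{x}$ on an interval.

Section 2 gives the background on networks and fields. Section 3 develops exact arithmetic and shows how the computable functions depend on the algebra. Section 4 contains the two main results. Theorem 3 characterises the analytic functions that are computed, and Theorem 4 counts the layers that they need.

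## 2 Clifford Networks and Pythagorean Fields

We first fix the networks. We then describe a tower of fields which mirrors their layers, and classify its elements by Galois theory.

### 2.1 Networks

Let $\mathcal R$ denote the reals and let $\mathcal A=\mathcal R_{p,q}$ be a Clifford algebra of any signature. Put $n=p+q$ and $D=2^n$. An element is written $u=\sum_A[u]_Ae_A$, with norm $|u|=(\sum_A[u]_A^2)^{1/2}$. We also list its components as $(u_1,\dots,u_D)$, where $u_1$ is the coefficient of the unit $e_0$. Real numbers are identified with multiples of $e_0$.

The inputs $(z_1,\dots,z_N)$ range over a real linear subspace $X\subset\mathcal A^N$ of dimension $d\ge1$, with real linear coordinates $x_1,\dots,x_d$. The two main cases are unrestricted inputs, where $d=ND$, and a single vector $\sum x_ie_i$, where $d=n$.

**Definition 1** *Let $\mathcal N_0$ be the set of maps $\theta+\sum_i w_iz_i$. Let $\mathcal N_{L+1}$ be the set of finite sums $\theta+\sum_j\alpha_jf(\Psi_j)$ with $\Psi_j\in\mathcal N_L$. All weights and biases lie in $\mathcal A$. A function is* computed on $K$ with $L$ layers *if it equals a member of $\mathcal N_L$ at every point of $K$. It is* computed near *a point if it is computed on some ball about that point.*

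So a layer always means a hidden layer, and the width is finite but unrestricted. Feeding $L$-layer networks into an $L'$-layer network gives a network with $L+L'$ layers. Since $f(z)=2f(f(z/2))$, we have $\mathcal N_L\subset\mathcal N_{L+1}$ for $L\ge1$. The activation $z/(c+|z|/r)$ with $c,r>0$ equals $rf(z/(cr))$ and gives the same classes.

### 2.2 Ruler and Gauge

Hilbert (1899) studied constructions that use a ruler and a device for transferring a length, but no compass. The coordinates so obtained are built from the data by the field operations and by $\sqrt{a^2+b^2}$. The next definition arranges these operations in stages.

Let $F=\mathcal R(x_1,\dots,x_d)$ and fix an algebraic closure $\bar F$.

**Definition 2** *Put $F_0=F$. Let $F_{k+1}$ be generated over $F_k$ by the square roots of all sums of $D$ squares in $F_k$. The* height *of a finite subset of $\bar F$ is the least $k$ such that $F_k$ contains it, or $\infty$ if there is no such $k$.*

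Each $F_k$ is normal over $F$. For $n\ge1$ their union is the Pythagorean closure of $F$, which is Hilbert's field. For $n=0$ they all equal $F$.

A *tower* is a chain $F=E_0\subset\dots\subset E_k$ in which $E_{j+1}$ is generated over $E_j$ by finitely many square roots of sums of $D$ squares in $E_j$. By induction on $k$, a finite set has height at most $k$ exactly when it lies in the top field of a tower of length $k$.

We say that a statement holds for *generic* $\xi$ if it holds for all $\xi\in\mathcal R^d$ outside the zero set of some non-zero polynomial.

**Definition 3** *An element of $\bar F$ is* totally real *if its minimal polynomial over $F$, with coefficients evaluated at $\xi$, has only real roots for generic $\xi$.*

Let $\mathcal O_\xi$ be the ring of real analytic germs at $\xi$, and let $\mathcal M_\xi$ be its field of fractions. A *branch* at $\xi$ of a finite extension $E$ of $F$ is an $F$-embedding $\sigma:E\to\mathcal M_\xi$.

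**Proposition 1** *Let $E$ be the top field of a tower and let $y\in E$. For generic $\xi$, every $F$-embedding of $E$ in an algebraic closure of $\mathcal M_\xi$ is a branch, and sends $y$ into $\mathcal O_\xi$. In particular $y$ is totally real.*

**Proof:** Write $E=F(\vartheta)$. At generic $\xi$ the minimal polynomial of $\vartheta$ is defined and has simple complex roots. By the implicit function theorem it splits in $\mathcal O_\xi[i]$, so every embedding takes values in $\mathcal M_\xi(i)$.

A sum of non-zero squares in $\mathcal M_\xi$ is non-zero. Hence if $\alpha,\beta\in\mathcal M_\xi$ and $(\alpha+i\beta)^2$ is a sum of squares in $\mathcal M_\xi$, then $\beta=0$. Going up the tower, we find that every embedding takes values in $\mathcal M_\xi$, and so sends $\vartheta$ into $\mathcal O_\xi$.

The element $y$ is a polynomial in $\vartheta$ whose coefficients are defined at generic $\xi$. Its images therefore lie in $\mathcal O_\xi$, and its minimal polynomial splits there. Evaluating at $\xi$ gives real roots. ∎

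### 2.3 A Classification by Galois Groups

We use three classical facts, which can be found in (Lam 2005).

* (Artin) In a field of characteristic zero, an element that is non-negative in every ordering is a sum of squares.
* (Pfister's product theorem) In such a field, a product of sums of $2^n$ squares is a sum of $2^n$ squares.
* (Pfister's bound) In a finite extension of $F$ that can be ordered, every sum of squares is a sum of $2^d$ squares.

**Definition 4** *For a group $G$ put $G_0=G$, and let $G_{j+1}$ be generated by the squares of the elements of $G_j$. Let $\ell(G)$ be the least $j$ with $G_j=1$.*

Each quotient $G_j/G_{j+1}$ is abelian of exponent at most two. A finite group has $\ell(G)<\infty$ exactly when it is a 2-group, and $\ell(G)$ is then its Frattini length.

**Proposition 2** *Let $n\ge1$. Let $Y\subset\bar F$ be a finite set of height $h$. Let $\Sigma$ be the normal closure of $F(Y)$ and put $G=\mathrm{Gal}(\Sigma/F)$. Then $h<\infty$ if and only if the elements of $Y$ are totally real and $G$ is a 2-group. In that case*

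$$\ell(G)\le h\le\lceil d/n\rceil\,\ell(G). \tag{2}$$

*Moreover, in that case, if $M$ is a field between $F$ and $\Sigma$ and $a\in M$ is a square in $\Sigma$, then $a$ is a sum of $2^d$ squares in $M$.*

**Proof:** Suppose that $h<\infty$. Total reality follows from Proposition 1, and $\Sigma\subset F_h$ by normality. If an automorphism of $F_h$ fixes $F_j$ pointwise, then its square fixes $F_{j+1}$ pointwise. Hence $\ell(\mathrm{Gal}(F_h/F))\le h$. The same bound holds for the quotient $G$.

Now suppose that the elements of $Y$ are totally real. Once its exceptional polynomial is fixed, Definition 3 is a first order statement about $\mathcal R$. By Tarski's transfer principle it holds in every real closed field containing $F$. We apply it there at the point $(x_1,\dots,x_d)$, and find that the minimal polynomials split in that field.

It follows that $\Sigma$ can be ordered, and that $\Sigma$ embeds over $M$ in the real closure of any ordering of $M$. So $a$ is non-negative in every ordering of $M$. Artin's theorem and Pfister's bound give the last assertion.

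Suppose in addition that $G$ is a 2-group, and let $M_j$ be the fixed field of $G_j$. Then $M_{j+1}$ is generated over $M_j$ by square roots of elements $a\in M_j$. Each such $a$ is a sum of $D^c$ squares in $M_j$, where $c=\lceil d/n\rceil$. Assume that $M_j\subset F_k$. Grouping the squares $D$ at a time makes $a$ a sum of $D^{c-1}$ squares in $F_{k+1}$, and eventually a square in $F_{k+c}$. So $M_{j+1}\subset F_{k+c}$, which gives the upper bound in (2). ∎

The criterion for finite height is essentially Hilbert's. For a vector input, the dimension $2^n$ of the Clifford algebra coincides with Pfister's bound $2^d$, and (2) becomes $h=\ell(G)$.

## 3 Exact Arithmetic in Clifford Networks

The results of this section hold for every $n\ge0$.

### 3.1 Polynomials

We begin with the general form of (1).

**Proposition 3** *For every real polynomial $H$ and every $R>0$, the map $z\mapsto zH(|z|)$ is computed on $\{|z|\le R\}$ with two layers.*

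**Proof:** We may assume $H\neq0$. Write $r=|z|$, and put $m=\deg H+2$ and $b=((1+R)^m-1)/R$. For distinct $a_1,\dots,a_m\in(0,1)$ define polynomials

$$Q(r)=\prod_{j=1}^m(1+a_jr),\qquad P(r)=b-\frac{Q(r)-1}{r}.$$

Then $\deg P<m$ and $P\ge0$ on $[0,R]$. Since $f(a_jz)=a_jz/(1+a_jr)$, partial fractions show that $zP(r)/Q(r)$ is computed with one layer. One further neuron gives

$$f\Big(\frac{zP(r)}{Q(r)}\Big)=\frac{zP(r)}{Q(r)+rP(r)}=\frac{zP(r)}{1+br}\qquad(r\le R).$$

The last denominator does not depend on the $a_j$. Simple real roots persist under small real changes of coefficients. Hence, as the $a_j$ vary, $P$ fills a non-empty open subset of the space of polynomials of degree less than $m$. Such a set spans the space. In particular $(1+br)H(r)$ is a real linear combination of these $P$. ∎

A *polynomial map* is a map whose components are polynomials in the real components of its arguments.

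**Theorem 1** *Every polynomial map $\mathcal A^N\to\mathcal A$ is computed on every compact set with two layers. No non-constant polynomial map $X\to\mathcal A$ is computed on a ball with one layer.*

**Proof:** Let $\mathcal S$ be the set of polynomial maps $\mathcal A\to\mathcal A$ that are computed with two layers on every compact set. It is a left $\mathcal A$-module and is closed under translation. A partial derivative of a polynomial is a finite real combination of its translates, so $\mathcal S$ is closed under each $\partial_A=\partial/\partial[z]_A$. By Proposition 3 it contains

$$\sum_Ae_A\partial_A|z|^{2k}=2k\,z|z|^{2k-2}\qquad(k\ge1). \tag{3}$$

Let $c(\zeta)$ be the determinant of left multiplication by $\zeta$ on $\mathcal A$. This is a non-zero real form of degree $D$. By the Cayley–Hamilton theorem there is an $\mathcal A$-valued polynomial $B$ with

$$B(\zeta)\zeta=c(\zeta). \tag{4}$$

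Replace $[\zeta]_A$ by $\partial_A$ and apply $B(\partial)$ to (3), with its coefficients acting on the left. This shows that $\mathcal S$ contains the real polynomials $c(\partial)|z|^{2k}$, and hence all their derivatives.

We claim that these derivatives span all real polynomials. They are homogeneous, so suppose that those of degree $m$ fail to span the forms of degree $m$. The pairing $(P,T)\mapsto P(\partial)T$ on such forms is non-degenerate. There is therefore a form $P\ne0$ of degree $m$ such that $P(\partial)$ annihilates all the derivatives of degree $m$.

For $2k\ge m+D$, the form $P(\partial)c(\partial)|z|^{2k}$ has degree $2k-m-D$, and all its derivatives of that order vanish. So it is zero. It is also zero for smaller $k$. Summing over $k$ gives $P(\partial)c(\partial)e^{-|z|^2}=0$. The Fourier transform then gives $Pc=0$, a contradiction.

In particular $\mathcal S$ contains every power of $[z]_0$. Every real linear form on $\mathcal A^N$ can be written as $[\sum w_iz_i]_0$, because $[e_A^{-1}z]_0=[z]_A$. Powers of linear forms span the real polynomials. Multiplying on the left by the $e_A$ proves the first assertion.

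For the second, restrict the polynomial to a line through the ball on which it is not constant. On some interval of that line, each component of a one-layer network is a constant plus finitely many terms

$$\frac{\alpha+\beta t}{1+\sqrt{s(t)}},$$

where $s$ has degree exactly two and is positive on the interval. Continue analytically along a vertical ray in the complex $t$-plane that avoids the zeros of every $s$ and $s-1$. Each term stays bounded, and a non-constant polynomial does not. ∎

### 3.2 Division and Patching

For compact $K\subset X$, let $V_L$ be the space of real valued functions computed on $K$ with $L$ layers.

**Proposition 4** *Let $L\ge1$.*

*(a) A real polynomial in the components of $L$-layer networks lies in $V_{L+2}$.*

*(b) If $s\in V_L$ is positive, then $1/s\in V_{L+1}$.*

*(c) A rational function whose denominator has no zero in $K$ lies in $V_4$.*

*(d) If $u_1,\dots,u_D\in V_L$, then $u_1/(1+|u|)\in V_{L+1}$.*

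**Proof:** For (a), apply Theorem 1 on the image of $K$. For (b), rescale so that $s\ge1$ and use $f(s-1)=1-1/s$. For (d), average $f(u_1,u_2,\dots,u_D)$ and $f(u_1,-u_2,\dots,-u_D)$.

For (c), let $P$ and $T$ be polynomials that are positive on $K$, and rescale $T$ so that $T>P$ there. The commutative form of Hua's identity is

$$\Big(\frac1P+\frac1{T-P}\Big)^{-1}=P-\frac{P^2}{T}.$$

Theorem 1 and two uses of (b) give $P^2/T\in V_4$, and in particular $1/T\in V_4$. For an arbitrary polynomial $P$, take a large constant $c$ and use $(P+c+1)^2-(P+c)^2=2P+2c+1$ to get $P/T\in V_4$. If $T$ merely has no zero in $K$, write $P/T=PT/T^2$. ∎

**Proposition 5** *Let $L\ge4$. Suppose that each point of $K$ has a neighbourhood in $K$ on which $g$ is a polynomial map applied to finitely many $L$-layer networks. Then $g$ is computed on $K$ with $L+2$ layers.*

**Proof:** The quadratic B-spline

$$\beta(t)=\frac14\sum_{i=0}^3(-1)^i\binom3i(t-i)|t-i|$$

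is supported on $[0,3]$, and its integer translates sum to one. Theorem 1, followed by Proposition 3 with $H(r)=r$, puts each $\beta(x_j/\eta-k)$ in $V_4$.

Consider the products $\beta_{\mathbf k}=\prod_j\beta(x_j/\eta-k_j)$ for integer vectors $\mathbf k$. For small $\eta>0$, the support of each meets $K$ inside one of the given neighbourhoods. Let $g_{\mathbf k}$ be the corresponding local formula, which is defined on all of $X$. Then $g=\sum_{\mathbf k}\beta_{\mathbf k}g_{\mathbf k}$ on $K$, with finitely many terms. This is a polynomial map applied to $L$-layer networks, so Theorem 1 applies. ∎

### 3.3 Dependence on the Algebra

**Theorem 2** *(a) A map on a compact set $K$ is computed if and only if its components lie in the smallest ring $\mathcal P$ of real functions on $K$ which contains the polynomials, contains the reciprocals of its positive members, and is closed under $(u_1,\dots,u_D)\mapsto u_1|u|$. In particular, the computable real functions of $x_1,\dots,x_d$ depend only on $p+q$.*

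*(b) Let $1\le m\le d$ and $r=(x_1^2+\dots+x_m^2)^{1/2}$. Then $x_1/(1+r)$ is computed near the origin if and only if $m\le D$.*

**Proof:** (a) By Propositions 3 and 4, the members of $\mathcal P$ are computed. Hence so are the maps with components in $\mathcal P$. The converse follows by induction on the layers from

$$\frac{u_j}{1+|u|}=\frac{u_j-u_j|u|+u_j|u|^2}{1+\sum_iu_i\,(u_i|u|)}.$$

(b) If $m\le D$, use Proposition 4(d). Suppose that $m>D$. Let $\mathcal Q$ be the real span of the quadratic forms and of the functions $l_1(l_1^2+\dots+l_D^2)^{1/2}$, where the $l_i$ are linear forms. Consider the functions that have an expansion at the origin of the form

$$c+l(x)+Q(x)+O(|x|^3),\qquad l\text{ linear},\quad Q\in\mathcal Q.$$

They include the polynomials, and a smooth function of finitely many of them is again one of them. They are also closed under $u\mapsto u_1|u|$. Indeed, this operation is smooth if $u(0)\ne0$. If $u(0)=0$ and $u$ has linear part $l=(l_1,\dots,l_D)$, then $u_1|u|=l_1|l|+O(|x|^3)$. By (a), every real function computed near the origin has such an expansion.

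The expansion is unique by homogeneity, and $x_1/(1+r)=x_1-x_1r+O(|x|^3)$. If this function were computed, then $x_1r$ would lie in $\mathcal Q$. On a suitable ball, $r$ would then lie in $F(\sqrt{Q_1},\dots,\sqrt{Q_s})$ for some non-zero quadratic forms $Q_i$ of rank at most $D$. By Kummer theory, $r^2$ times a product of some of the $Q_i$ would be a square in $F$. Since $m\ge2$, the polynomial $r^2$ is irreducible, so it would divide some $Q_i$. This is impossible, because $r^2$ has rank $m>D$. ∎

For example, no complex network of any size computes the scalar part of the quaternion neuron $f(z)$ near $z=0$. The next section shows that this difference between the algebras disappears for analytic functions.

## 4 Representation Results

An approximation theorem describes the closure of a class of networks. For complex networks, Voigtlaender (2023) determined which continuous activations make this closure everything. Valle, Vital & Vieira (2024) proved density for split activations over a wide class of algebras.

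Here we are concerned with the class itself. The model for such a result is the theorem of Arora, Basu, Mianjy & Mukherjee (2018), that real ReLU networks compute precisely the continuous piecewise linear functions. In that theorem the depth is bounded once the input dimension is fixed. We shall find that over $\mathcal R_{p,q}$ with $n\ge1$ it is unbounded, already for one real variable.

Throughout this section $\Omega\subset X$ is non-empty, open and connected, and $g:\Omega\to\mathcal A$ is real analytic. The components of $g$ generate a field $F(g)$ of meromorphic functions on $\Omega$. Taking germs embeds this field in $\mathcal M_\xi$ for each $\xi\in\Omega$.

If the components are algebraic over $F$, we regard them as elements of $\bar F$. We then write $h(g)$ for their height, and $G(g)$ for the Galois group of the normal closure of $F(g)$. By normality of the $F_k$, the height does not depend on the embedding in $\bar F$.

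**Proposition 6** *If $g$ is computed on a ball with $L$ layers, then its components are algebraic over $F$ and $h(g)\le L$.*

**Proof:** Take the neurons in order. Shrink the ball finitely often, so that the input $u$ of each neuron is either identically zero or nowhere zero. Every $|u|$ is then analytic on the final ball. Put $E_0=F$, and obtain $E_{j+1}$ from $E_j$ by adjoining $|u|$ for each neuron of layer $j+1$. By induction the components of these inputs lie in $E_j$. So the $E_j$ form a tower, and $F(g)\subset E_L$. ∎

### 4.1 Local Rings of Analytic Functions

The converse needs care. A formula for $g$ may divide by zero, or take the length of a zero vector, at a point where $g$ itself is analytic. We have to find another formula which is valid at that point.

**Definition 5** *A subring $\Lambda\subset\mathcal O_\xi$ is* admissible *if it is Noetherian, contains the polynomials, contains the reciprocals of its members that do not vanish at $\xi$, and the ideal $\mathfrak m$ of its members vanishing at $\xi$ is generated by the $x_i-\xi_i$.*

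The rational functions defined at $\xi$ form an admissible ring.

**Proposition 7** *An admissible ring $\Lambda$ is a regular local ring, and hence has unique factorisation. If $M$ is its field of fractions, then $M\cap\mathcal O_\xi=\Lambda$.*

**Proof:** By induction on $k$, each member of $\Lambda$ is congruent modulo $\mathfrak m^k$ to its Taylor polynomial of degree less than $k$. So $\mathfrak m^k$ consists of the members that vanish to order at least $k$, and the completion of $\Lambda$ is the ring of formal power series in $d$ variables. Thus $\Lambda$ is regular. It has unique factorisation by the Auslander–Buchsbaum theorem (Matsumura 1986).

Suppose that $b=c\varphi$ with $b,c\in\Lambda$, $c\ne0$ and $\varphi\in\mathcal O_\xi$. Replacing $\varphi$ by its Taylor polynomials shows that $b\in c\Lambda+\mathfrak m^k$ for all $k$. Krull's intersection theorem gives $b\in c\Lambda$, so $\varphi\in\Lambda$. ∎

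We also need a theorem of Panin (2009). Let $\Lambda$ be a regular local ring containing the rationals, and let $c_1,\dots,c_s$ be units of $\Lambda$. The theorem says that if $\sum c_it_i^2=0$ has a non-zero solution in the field of fractions, then it has a solution in $\Lambda$ with some $t_i$ a unit.

### 4.2 The Representation Result

**Theorem 3** *Let $p+q\ge1$, and let $g$ be real analytic on the connected open set $\Omega$. The following are equivalent.*

*(i) The function $g$ is computed on some ball in $\Omega$.*

*(ii) The function $g$ is computed on every compact subset of $\Omega$.*

*(iii) The components of $g$ are algebraic over $F$ and totally real, and $G(g)$ is a 2-group.*

**Proof:** Clearly (ii) implies (i). Propositions 6 and 2 show that (i) implies (iii).

Assume (iii). By compactness and Proposition 5, it is enough to compute $g$ near an arbitrary $\xi\in\Omega$. In a finite 2-group every proper subgroup has index two in some larger subgroup. Hence there is a chain of quadratic extensions

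$$F=M_0\subset M_1\subset\dots\subset M_m=F(g)\subset\mathcal M_\xi.$$

Put $\Lambda_j=M_j\cap\mathcal O_\xi$. We prove by induction that $\Lambda_j$ is admissible, that its field of fractions is $M_j$, and that each of its members is computed near $\xi$. For $j=0$ this follows from Propositions 7 and 4(c).

Assume these statements for $j$. By unique factorisation we can write $M_{j+1}=M_j(y)$, where $y^2=a$ is a square-free element of $\Lambda_j$. The ring $\mathcal O_\xi$ is integrally closed, so $y\in\mathcal O_\xi$.

We first show that $a(\xi)\ne0$. The field $M_j$ is algebraic over $F$, so it is stable under each $\partial_i=\partial/\partial x_i$. The same is then true of $\Lambda_j$. From

$$(\partial_ia)^2=4a(\partial_iy)^2$$

we get $(\partial_iy)^2\in M_j\cap\mathcal O_\xi=\Lambda_j$. Thus $a$ divides $(\partial_ia)^2$ in $\Lambda_j$. As $a$ is square-free, it divides $\partial_ia$ for every $i$. If $a$ vanished at $\xi$, some $\partial_ia$ would vanish to lower order than $a$, which is impossible. So $a(\xi)\neq0$, and after a change of sign $y(\xi)>0$.

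Now adjoin to $\Lambda_j[y]$ the reciprocals of its members that do not vanish at $\xi$. The resulting ring is Noetherian, and its field of fractions is $M_{j+1}$. Its ideal of germs vanishing at $\xi$ is generated by the $x_i-\xi_i$ together with

$$y-y(\xi)=\frac{a-a(\xi)}{y+y(\xi)}.$$

The last generator already lies in the ideal generated by the others. So this ring is admissible, and by Proposition 7 it equals $\Lambda_{j+1}$.

By Theorem 2(a), it remains only to compute $y$ near $\xi$. Proposition 2 shows that $a$ is a sum of squares in $M_j$. Since $a$ is a unit, Panin's theorem gives

$$at_0^2=t_1^2+\dots+t_s^2,\qquad t_i\in\Lambda_j,$$

with some $t_i(\xi)\ne0$. Evaluating at $\xi$ shows that $t_0(\xi)\ne0$. Hence $a=v_1^2+\dots+v_s^2$ with $v_i=t_i/t_0\in\Lambda_j$. After reordering and a change of sign, $v_1(\xi)>0$.

Put $y_1=v_1$ and $y_{i+1}=(y_i^2+v_{i+1}^2)^{1/2}$. These germs are positive and $y_s=y$. Suppose that $y_i$ is computed near $\xi$. Since $D\ge2$, we can apply the operation $u\mapsto u_1|u|$ to $(y_i,v_{i+1},0,\dots,0)$, and this computes $y_iy_{i+1}$. Dividing by $y_i$ computes $y_{i+1}$. So $y$ is computed near $\xi$, and the induction is complete.

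The components of $g$ lie in $\Lambda_m$, which proves (ii). ∎

Condition (iii) does not mention the algebra. The real case $n=0$ is different. There Proposition 6 forces a computed analytic function to be rational, and by Propositions 7 and 4(c) four layers then suffice.

### 4.3 The Number of Layers

The construction above spends several layers on the arithmetic between one square root and the next. That cost can be avoided. Since $f$ commutes with rotations, a rotation that depends on the input can be prepared once and then carried through all later layers. This allows multiplication by a large ring of functions at no cost in depth, and all divisions can be left to the end.

**Theorem 4** *Let $p+q\ge1$, let $g$ satisfy the conditions of Theorem 3, and put $h=h(g)$.*

*(a) On no ball is $g$ computed with fewer than $h$ layers.*

*(b) There is a non-zero polynomial $\Delta$ such that $g$ is computed with $h+6$ layers on every compact subset of $\Omega$ that contains no zero of $\Delta$.*

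*The height satisfies (2) with $G=G(g)$. If $d\le p+q$, and in particular for a single vector input, then $h$ is the Frattini length of $G(g)$.*

**Proof:** Propositions 6 and 2 give everything except (b).

Put $\phi_i=2\arctan x_i$. Let $\mathcal T$ be the real span of the functions $\cos\psi$, where

$$\psi=c+k_1\phi_1+\dots+k_d\phi_d \tag{5}$$

with $c$ real and the $k_i$ integers. This is the real algebra generated by

$$\cos\phi_i=\frac{1-x_i^2}{1+x_i^2},\qquad\sin\phi_i=\frac{2x_i}{1+x_i^2}.$$

Its field of fractions is $F$, since $x_i=\sin\phi_i/(1+\cos\phi_i)$.

Choose a tower $F=E_0\subset\dots\subset E_h=E$ with $F(g)\subset E$. Let $W_j$ be the set of $y\in E$ with the following property: for generic $\xi$, for every branch $\sigma$ at $\xi$ and every $\tau\in\mathcal T$, the germ $\tau\sigma(y)$ is analytic and is computed near $\xi$ with $j+4$ layers. Then $W_j$ is a $\mathcal T$-module. Its $F$-linear span $FW_j$ consists of those $y$ for which $\delta y\in W_j$ for some non-zero $\delta\in\mathcal T$. We prove by induction that

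$$E_j\subset FW_j. \tag{6}$$

Proposition 4(c) gives $1\in W_0$, which is the case $j=0$. Assume (6) for some $j<h$. The main step is the implication

$$u_1,\dots,u_D\in E_j,\quad0\ne\rho\in E,\quad\rho^2=\sum_iu_i^2\quad\Longrightarrow\quad u_1\rho\in FW_{j+1}. \tag{7}$$

To prove (7), multiply $\rho$ and the $u_i$ by a common non-zero element of $\mathcal T$, so that every $u_i$ lies in $W_j$. Take a generic $\xi$ and a branch $\sigma$ at $\xi$, and write $\tilde y$ for $\sigma(y)$. Proposition 1, applied to $\rho$ and $1/\rho$, shows that $\tilde\rho$ is analytic and non-zero at $\xi$. So $|\tilde u|=\varepsilon\tilde\rho$ near $\xi$, for a sign $\varepsilon$ that depends on $\xi$ and $\sigma$.

Let $\lambda>0$ and let $\psi$ be as in (5). The two vectors

$$\lambda\big(\tilde u_1\cos\psi\pm\tilde u_2\sin\psi,\ \ \tilde u_2\cos\psi\mp\tilde u_1\sin\psi,\ \ \tilde u_3,\dots,\tilde u_D\big)$$

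both have norm $\lambda\varepsilon\tilde\rho$. Their components are computed near $\xi$ with $j+4$ layers, because $u_i\in W_j$. Apply Proposition 4(d) to both vectors, add the results, and take linear combinations over $\psi$. This shows that

$$\frac{\tau\tilde u_1}{1+\lambda\varepsilon\tilde\rho}\ \text{ is computed near $\xi$ with $j+5$ layers, for all }\tau\in\mathcal T\text{ and }\lambda>0. \tag{8}$$

Let $m=[F(\rho):F]$, and fix distinct positive reals $\lambda_1,\dots,\lambda_m$ with $\lambda_i^2\rho^2\ne1$. For either sign $\varepsilon$, the elements $1/(1+\lambda_i\varepsilon\rho)$ form a basis of $F(\rho)$ over $F$. To see this, clear the denominators in a linear relation between them. The result is a polynomial of degree less than $m$ that vanishes at $\rho$, so it is the zero polynomial. Evaluating it at each $-\varepsilon/\lambda_i$ shows that the relation was trivial.

There are therefore $\delta,c_i^+,c_i^-\in\mathcal T$, with $\delta\ne0$, such that

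$$\delta\rho=\sum_{i=1}^m\frac{c_i^{\varepsilon}}{1+\lambda_i\varepsilon\rho}\qquad\text{for both signs }\varepsilon.$$

These elements do not depend on $\xi$ or $\sigma$. Multiply by $\tau u_1$, apply $\sigma$, and use (8) with the appropriate sign. We obtain $\delta u_1\rho\in W_{j+1}$, which proves (7).

The field $E_{j+1}$ is spanned over $E_j$ by the non-zero products $\rho$ of the adjoined square roots, including the empty product. Because $D$ is a power of two, Pfister's product theorem gives $\rho^2=v_1^2+\dots+v_D^2$ with $v_i\in E_j$. We may take $v_1\ne0$. For non-zero $t\in E_j$, apply (7) to $tv_1,\dots,tv_D$ and $t\rho$. This gives $t^2v_1\rho\in FW_{j+1}$. Every element of $E_j$ is a difference of two squares, so $E_j\rho\subset FW_{j+1}$. This proves (6) for $j+1$.

Finally, choose a non-zero $\delta\in\mathcal T$ with $\delta[g]_A\in W_h$ for all $A$. At generic $\xi\in\Omega$, Proposition 1 shows that the germ embedding $F(g)\to\mathcal M_\xi$ extends to a branch of $E$. Also $\delta(\xi)\ne0$ for generic $\xi$. Let $\Delta$ be the product of the finitely many exceptional polynomials involved. Near any point of $\Omega$ with $\Delta\ne0$,

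$$g=\sum_A\frac1\delta\,\big(\delta[g]_A\big)\,e_A$$

is a polynomial map applied to networks with $h+4$ layers. Proposition 5 now gives (b). ∎

### 4.4 Some Familiar Functions

By Theorem 1, the Clifford product of two inputs, the conjugations and the grade projections are computed on compact sets with two layers. By (4) and Proposition 4(c), the inverse $z^{-1}=B(z)/c(z)$ is computed with four layers on any compact set of invertible elements.

For $n\ge1$, Euclidean length is computed on compact sets that avoid the origin. The functions $\sqrt{x_1}$ and $\sqrt{x_1^2-x_2^2}$ are not totally real, so they are computed on no ball, although a compass constructs both. In particular a network over the Lorentzian algebra $\mathcal R_{3,1}$ computes the Euclidean length of a non-zero vector, but not its Lorentzian length.

The division of angles shows that every Frattini length occurs.

**Corollary 1** *Let $p+q\ge1$, and let $K\subset X$ be compact with non-empty interior. For a positive integer $m$, the function*

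$$g_m(x)=\tan\Big(\frac1m\arctan x_1\Big)$$

*is computed on $K$ if and only if $m$ is a power of two. For $m=2^k$ it needs at least $k$ layers, and $k+6$ suffice if $K$ avoids a certain algebraic hypersurface. For every $L\ge1$, some function is computed on $K$ with $L+1$ layers but not with $L$.*

**Proof:** Put $t=g_m$. Then $\operatorname{Im}(1+it)^m=x_1\operatorname{Re}(1+it)^m$, so the field $F(t)=\mathcal R(t,x_2,\dots,x_d)$ has degree at most $m$ over $F$. The substitution

$$t\mapsto\frac{t\cos(\pi/m)+\sin(\pi/m)}{\cos(\pi/m)-t\sin(\pi/m)}$$

is an automorphism of order $m$ that fixes $F$. Hence the extension is Galois and cyclic of order $m$.

The conjugates of $t$ are real rational functions of $t$, and $t$ is real on all of $X$. So $t$ is totally real, and Theorem 3 gives the first assertion.

The cyclic group of order $2^k$ has Frattini length $k$, so $h(g_{2^k})\ge k$. Proposition 2, applied with the single variable $x_1$, gives $h(g_{2^k})\le k$. Theorem 4 now gives the second assertion.

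Suppose that $\mathcal N_L$ and $\mathcal N_{L+1}$ had the same restrictions to $K$. By Definition 1, so would all later classes. This contradicts the first two assertions for $k>L$. ∎

## 5 Conclusion and related work

On analytic functions, networks with activation $x/(1+|x|)$ have the same exact power over every $\mathcal R_{p,q}$ other than the reals. It is the power of ruler and gauge. The dimension of the algebra matters at singular points, while the signature does not affect which functions are computed. There is also a consequence for training. Suppose that an analytic target fails condition (iii) of Theorem 3, and that the error is integrated over a ball. By compactness, networks of a fixed architecture cannot drive that error to zero with bounded weights and biases.

The closest earlier construction known to us is that of Shen, Yang & Zhang (2022). They compute real products exactly, using an activation that equals $x/(1+|x|)$ on the negative axis and is piecewise linear on the positive axis. Parts (b) and (c) of Proposition 4 use the same idea of obtaining arithmetic from reciprocals. In the complex setting, Caragea, Lee, Maly, Pfander & Voigtlaender (2022) and Geuchen & Voigtlaender (2023) construct polynomials approximately, on the way to rates of approximation. Ganev, van Laarhoven & Walters (2021) use the rotational symmetry of radial activations to compress networks, with constant rotations.

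The field theory of Section 2 rests on the work of Hilbert, Artin and Pfister. Auckly & Cleveland (1995) treat the corresponding field of numbers, and Landau (1992) relates the nesting depth of radicals to Galois groups.

Three points remain open here. We have not shown that the constant six is best possible. We do not know whether the hypersurface in Theorem 4(b) can be removed, although Theorem 3 needs no such exception. Finally, when $d>p+q$ the height still gives the depth as in Theorem 4, but (2) ties it to the Galois group only up to the factor $\lceil d/n\rceil$.
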